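\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\dn}{\downarrow}
\newcommand{\ce}[1]{\lceil #1\rceil}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Anisotropic functional deconvolution with profile-dependent long memory: the minimax risk for every memory pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study anisotropic functional deconvolution on a grid when each profile has its own long-memory parameter. For every configuration of these parameters we determine the minimax $L^2$-risk over Besov balls of mixed smoothness up to a constant factor and an additive aliasing term. This term cannot be improved in general. The memory parameters need not be known, and adaptation to the smoothness costs at most one logarithmic factor. The rate depends on where the strongly dependent profiles lie. The weakest memory governs it if that memory recurs regularly, while the strongest memory governs it if the parameter varies smoothly. In these cases the rates are explicit and are attained adaptively with no logarithmic loss.

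\medskip\noindent
{\bf Keywords and phrases:} functional deconvolution, mixed smoothness, long memory, minimax risk, rank-dependent thresholds

\noindent
{\bf AMS (2000) Subject Classification:} 62G05, 62G20, 62G08
\end{abstract}

\section{Introduction.}

We wish to recover a real periodic function $f\in L^2([0,1]^2)$ from the data
\begin{equation}\label{model}
Y(t_i,x_l)=\int_0^1 f(s,x_l)g(t_i-s,x_l)\,ds+\sigma\xi_{il},\qquad t_i=\frac iN,\quad x_l=\frac lM,
\end{equation}
where $1\le i\le N$, $1\le l\le M$, $N\ge4$, and the real kernel $g$ is known. The error vectors $\xi^l=(\xi_{il})_{i\le N}$ of the $M$ profiles are independent, centered and Gaussian, with covariance matrices $\Sigma_l$. For $u\in\mathbb R^N$ and $-N/2<m\le N/2$, write $\hat u_m=N^{-1/2}\sum_iu_ie^{-2\pi{\rm i}mt_i}$.

\medskip\noindent
{\bf Assumption A.1.} There are $\kappa\in\{0,1\}$, memory parameters $\alpha_1,\dots,\alpha_M\in(0,1]$ and constants $c_1,c_2>0$ such that, for all $l$ and $u$,
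\[
c_1\sum_m v_l(m)|\hat u_m|^2\le u^T\Sigma_lu\le c_2\sum_m v_l(m)|\hat u_m|^2,\qquad
v_l(m)=\Big[\frac N{(1+|m|)^\kappa}\Big]^{1-\alpha_l}.
\]

For $\kappa=0$ this is the eigenvalue condition of Benhaddou (2017). That condition excludes fractional Gaussian noise with $\alpha_l<1$, because the smallest eigenvalue of a covariance matrix is at most a diagonal entry. Fractional Gaussian noise and fractional ARIMA errors correspond to $\kappa=1$; see Lemma \ref{lem:var}.

Wavelet deconvolution goes back to Donoho (1995), and we use the Meyer wavelet method of Johnstone et al.\ (2004). Long memory was introduced into it by Wang (1997) and Wishart (2013). Benhaddou et al.\ (2014), Kulik et al.\ (2015) and, for random designs, Benhaddou (2026) allow several channels with different memory. In those papers all channels observe the same univariate function.

For bivariate $f$ and white noise, Benhaddou et al.\ (2013) found the minimax rates up to logarithms. Benhaddou (2017) stated that these rates hold in model (\ref{model}) with sample size $MN^{\alpha^*}$, where $\alpha^*=\max_l\alpha_l$. Later work treats a fractional Brownian sheet (Benhaddou and Liu (2018)) and irregular designs (Benhaddou (2019)). Both papers assume that all profiles have the same known memory, and both leave logarithmic gaps. Remarks 8 and 9 of the second leave unknown memory and profile-dependent memory open, and suggest weighting the profiles.

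Our aim is to settle these two questions together. We define a quantity $\Phi$ from the information carried by each dyadic block of profiles. For all $M$, $N$ and $\alpha_1,\dots,\alpha_M$, the minimax risk is at least a constant times $\Phi$ and at most a constant times $\Phi$ plus an aliasing term (Theorems \ref{th:low} and \ref{th:up}). The upper bound persists when the memory parameters are unknown (Theorem \ref{th:unk}). Corollary \ref{cor} evaluates $\Phi$ for four patterns. If the weakest memory recurs regularly, it closes the logarithmic gap of Benhaddou (2017). It also shows that the upper bound stated there is false for general patterns.

Several of our tools adapt known ideas. Inverse-variance weights are standard in the multichannel papers above. The mass of small intervals is known to govern regression with inhomogeneous designs (Ga\"iffas (2005), Schmidt-Hieber and Zamolodtchikov (2022)). We pool profiles by average-interpolation (Donoho (1994), Delouille et al.\ (2004)). Rank-dependent thresholds come from Abramovich et al.\ (2006) and Su and Cand\`es (2016). The link between shrinkage and optimal recovery comes from Donoho et al.\ (1995), and the block prior in the lower bound is described in Johnstone (2019).

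\section{Estimation Algorithm.}

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unless stated otherwise, constants do not depend on $M$, $N$, $\sigma$, the radius $A$ introduced below, or the $\alpha_l$. For a finite family $(a_\om)$, let $a^\dn(i)$ be the $i$th largest of the $|a_\om|$, and put $a^\dn(i)=0$ if $i$ exceeds the size of the family.

Fix an integer $r\ge1$. Let $\psi_{nk}$ be the real periodized Meyer basis, and let $\eta_{nk}$ be a periodized Daubechies basis of class $C^r$, with $n\ge0$ and $k\in\cK_n$. The constant function is placed on level $0$, so $|\cK_n|=\max(2^n,2)$. The Fourier coefficients $\psi_{nk,m}$ vanish unless $1+|m|\asymp2^n$ and $|m|\le2^{n+2}/3$. Put $J=\lfloor\log_2N\rfloor-2$, so that levels $n\le J$ involve only $|m|\le N/3$. Expand
\[
f(t,x)=\sum_{j_1,k}\theta_{j_1k}(x)\psi_{j_1k}(t),\qquad
\theta_{j_1k}=\sum_{j_2,k_2}\beta_{j_1,k,j_2,k_2}\,\eta_{j_2k_2}.
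\]

\noindent
{\bf Assumption A.2.} For some $\nu,K_1,K_2>0$, the Fourier coefficients of $g(\cdot,x)$ obey
\[
K_1(1+|m|)^{-2\nu}\le|g_m(x)|^2\le K_2(1+|m|)^{-2\nu}\quad\text{for all }m,x.
\]

\noindent{\it Deconvolving each profile.} For $j_1\le J$ put
\begin{equation}\label{y}
y_{j_1k}(x_l)=\sum_m\frac{\overline{\psi_{j_1k,m}}}{g_m(x_l)}\,\frac1N\sum_iY(t_i,x_l)e^{-2\pi{\rm i}mt_i}
=\theta_{j_1k}(x_l)+b_{j_1k}(x_l)+z_{j_1k}(x_l).
\end{equation}
Here $z$ is the centered noise and $b$ is the bias due to aliasing. Off the grid we set $y=b=0$ and $z=-\theta$. Omitting the index $k$ denotes the vector over $\cK_{j_1}$.

\begin{lemma}\label{lem:var}
(i) Under A.1 and A.2, all eigenvalues of the covariance matrix of $z_{j_1}(x_l)$ are of order
\begin{equation}\label{tau}
\tau_{j_1l}^2=\sigma^2N^{-1}2^{2\nu j_1}(N2^{-\kappa j_1})^{1-\alpha_l}.
\end{equation}
(ii) Let each $\xi^l$ be stationary with spectral density of order $|t|^{\alpha_l-1}$ on $[-1/2,1/2]$, uniformly in $l$, and let $\min_l\alpha_l\ge\alpha_0>0$. Then A.1 holds with $\kappa=1$ and constants independent of $M$ and $N$.
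\end{lemma}

\noindent{\it Pooling the profiles.} Let $\cD_n$ consist of the intervals $((a-1)2^{-n},a2^{-n}]$, $1\le a\le2^n$. A {\it level} is a pair $j=(j_1,j_2)$. For $j_1\le J$ its index set is $\Om_j=\{\om=(j_1,k,I):k\in\cK_{j_1},\ I\in\cD_{j_2}\}$. Define
\begin{equation}\label{w}
\mu_{j_1}=\sum_{l=1}^M\tau_{j_1l}^{-2}\,\delta_{x_l},\qquad w_\om=\frac{|I|}{\mu_{j_1}(I)}\in(0,\infty].
\end{equation}
Fix $j_1$. Let $\pi_Ih$ be the $\mu_{j_1}$-average of $h$ over $I$, or the Lebesgue average if $\mu_{j_1}(I)=0$. Let $n_0$ be the least integer with $2^{n_0}\ge2r$, and put $j^+=(j_1,j_2+n_0)$. Cut $I$ into $2^{n_0}$ equal parts and call the first $r$ odd-numbered ones $I^1,\dots,I^r$. Let $P_Ih$ be the polynomial of degree less than $r$ with
\[
\pi_{I^a}P_Ih=\pi_{I^a}h,\qquad a=1,\dots,r.
\]
An average of a real polynomial over $I^a$ is its value at some point of $\overline{I^a}$, and these $r$ points are $2^{-n_0}|I|$-separated. Lagrange's formula therefore shows that $P_Ih$ exists, is unique, and satisfies
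\begin{equation}\label{stab}
\sup_I|P_Ih|\le C(r)\max_a|\pi_{I^a}h|,
\end{equation}
whatever the weights are.

Let $\hat I$ be the dyadic parent of $I$, and put $D_Ih=(P_Ih-P_{\hat I}h)\II_I$. For $I=(0,1]$ put $D_Ih=P_Ih$ and $\hat I=I$. For $\om=(j_1,k,I)$ let $y_\om=D_Iy_{j_1k}$, and define $\theta_\om,b_\om,z_\om$ in the same way. These are functions of $x$, and $|y_\om|$ denotes the $L^2$-norm. A subscript $j$ restricts an array to $\Om_j$.

\medskip\noindent{\it Thresholding.} For $L\ge0$ define the nonincreasing sequences
\begin{equation}\label{lam}
\lambda_j^L(i)=\max_{m\ge i}\Big[w_j^\dn(m)\Big\{\ln\frac{em}i+\frac L{\sqrt i}\Big\}\Big]^{1/2},\qquad\lambda_j=\lambda_j^0.
\end{equation}
Rank the $|y_\om|$, $\om\in\Om_j$, in decreasing order, breaking ties by a fixed rule. Let $i(\om)$ be the rank of $\om$. Given a constant $\rho$ and nonincreasing sequences $\Lambda_j(i)\in[0,\infty]$, put
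\begin{equation}\label{est}
\widehat\theta_\om=\Big(1-\frac{\rho\,\Lambda_j(\ce{i(\om)/12})}{|y_\om|}\Big)_+y_\om,\qquad
\widehat f(t,x)=\sum_{j_1=0}^J\ \sum_{j_2=0}^{(J-j_1)^2}\ \sum_{\om\in\Om_j}\widehat\theta_\om(x)\psi_{j_1k}(t),
\end{equation}
with $\widehat\theta_\om=0$ if $y_\om=0$. The {\it adaptive estimator} $\widehat f^{\,\rm ad}$ uses
\[
\Lambda_j=\lambda_{j^+}^{L_0},\qquad L_0=(2\nu+2)\ln(MN).
\]

\noindent{\it Unknown memory.} The parameters $\alpha_l,\kappa,\sigma$ enter only through $\tau_{j_1l}$, whose logarithm is affine in $j_1$. We extrapolate it from wavelet energies, in the spirit of Abry and Veitch (1998). Put $H_{nl}=|\cK_n|^{-1/2}\|y_n(x_l)\|_2$, $\epsilon_0=\nu/(2\nu+2r)$, $\widehat\tau_{Jl}=H_{Jl}$ and
\begin{equation}\label{tauhat}
\widehat\tau_{J-u,l}=H_{Jl}\Big(\frac{H_{J-u',l}}{H_{Jl}}\Big)^{u/u'},\qquad u'=\ce{\epsilon_0u},\quad1\le u\le J.
\end{equation}
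The {\it plug-in version} of (\ref{est}) replaces $\tau$ by $\widehat\tau$ throughout and then projects the result onto the $L^2$-ball of radius $N$.

\section{Convergence rates and asymptotic optimality.}

For $1\le p,q\le\infty$ let $s_i^*=s_i+1/2-1/p$ and $s_i'=s_i+1/2-1/\min(p,2)$. For an array $\gamma$ grouped by levels, put
\[
\|\gamma\|_B=\Big\|\big(2^{j_1s_1^*+j_2s_2^*}\|\gamma_j\|_p\big)_j\Big\|_q,\qquad a_j=A2^{-j_1s_1^*-j_2s_2^*}.
\]

\noindent
{\bf Assumption A.3.} The function $f$ lies in $B^{s_1,s_2}_{p,q}(A)=\{f:\|\beta\|_B\le A\}$, where $1/p<s_2<r$ and $s_1'>\max(0,1/2-\nu)$.

\medskip
These inequalities ensure that the sampled values in (\ref{model}) are well defined. With $r$ large enough, they cover the range $\min(s_1,s_2)\ge\max(1/p,1/2)$ of the earlier papers, apart from the endpoint $s_2=1/p$. Let
\[
R_{MN}=\inf_{\tilde f}\ \sup_{f\in B^{s_1,s_2}_{p,q}(A)}\EE\|\tilde f-f\|^2
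\]
be the minimax $L^2$-risk. We compare it with
\begin{equation}\label{Phi}
\Phi^L=\sup\Big\{\sum_{j_1\le J}\sum_{j_2\ge0}\sum_i\gamma_{j,i}^2:\ \|\gamma\|_B\le A,\ \ |\gamma_{j,i}|\le\lambda_j^L(i)\Big\},\qquad\Phi=\Phi^0.
\end{equation}
Since $\lambda_j\le\lambda_j^L\le\sqrt{1+L}\,\lambda_j$, we have $\Phi\le\Phi^L\le(1+L)\Phi$. Intervals that contain no profile have $w_\om=\infty$, so $\Phi$ includes the error of discretization in $x$.

\begin{theorem}\label{th:low}
Let A.1--A.3 hold.

(i) For all $M$, $N$ and $\alpha_1,\dots,\alpha_M$, one has $R_{MN}\gtrsim\Phi$.

(ii) Suppose that $g$ does not depend on $x$ and, if $p<2$, that $|g_{m+1}-g_m|\lesssim(1+|m|)^{-\nu-1}$. Then $R_{MN}\gtrsim\Phi+A^2N^{-2s_1'}$.
\end{theorem}

The matching upper bound rests on a deviation inequality for the ordered noise.

\begin{lemma}\label{lem:dev}
Let $Z_\om$, $\om\in\Om_j$, be random variables with $|Z_\om|\le w_\om^{1/2}|\zeta_\om|$ whenever $w_\om<\infty$. Assume that $\EE e^{\langle u,\zeta\rangle}\le e^{C_0\|u\|_2^2/2}$ for all $u$. If $\lambda^L_j(i)<\infty$, then
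\[
\EE\Big(Z^\dn(2i-1)-\sqrt{10C_0}\,\lambda_j^L(i)\Big)_+^2\le4C_0\,\lambda_j^L(i)^2e^{-L-i}.
\]
\end{lemma}

The {\it tuned estimator} $\widehat f^{\,\rm tu}$ is (\ref{est}) with $\Lambda_j(i)=\lambda_{j^+}^{j_1}(i)$ if this number is at most $a_j$, and $\Lambda_j(i)=\infty$ otherwise. Unlike $\widehat f^{\,\rm ad}$, it uses the parameters of the Besov ball.

\begin{theorem}\label{th:up}
Let A.1--A.3 hold, and let $\rho$ exceed a constant that depends only on $\nu,r,c_1,c_2,K_1,K_2$. For all $M$, $N$ and $\alpha_1,\dots,\alpha_M$, and uniformly over $f\in B^{s_1,s_2}_{p,q}(A)$,
\begin{equation}\label{up1}
\EE\|\widehat f^{\,\rm tu}-f\|^2\lesssim\Phi+A^2N^{-2s_1'}.
\end{equation}
If $A^2MN\ge\sigma^2$, then also
\begin{equation}\label{up2}
\EE\|\widehat f^{\,\rm ad}-f\|^2\lesssim\Phi^{L_0}+A^2N^{-2s_1'}\lesssim\Phi\ln(MN)+A^2N^{-2s_1'}.
\end{equation}
\end{theorem}

\begin{theorem}\label{th:unk}
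In the setting of Theorem \ref{th:up}, fix $A$ and $\sigma$, and let $s_1<r$ and $\ln M\le N^{1/3}$. For all sufficiently large $N$, uniformly in $\alpha_1,\dots,\alpha_M$, the plug-in versions of $\widehat f^{\,\rm tu}$ and $\widehat f^{\,\rm ad}$ satisfy (\ref{up1}) and (\ref{up2}), respectively.
\end{theorem}

To state explicit rates, fix $\alpha\in(0,1]$, put $\bar\nu=\nu-\kappa(1-\alpha)/2$, and let
\[
d=\begin{cases}
\dfrac{2s_2}{2s_2+1},&s_1>(2\bar\nu+1)s_2\quad\text{(zone 1)},\\[3mm]
\dfrac{2s_1}{2s_1+2\bar\nu+1},&(2\bar\nu+1)(\frac1p-\frac12)<s_1<(2\bar\nu+1)s_2\quad\text{(zone 2)},\\[3mm]
\dfrac{2s_1'}{2s_1'+2\bar\nu},&s_1<(2\bar\nu+1)(\frac1p-\frac12)\quad\text{(zone 3)}.
\end{cases}
\]
Let $\varphi(T)=T^{-d}$ in zones 1 and 2, and $\varphi(T)=(\ln T/T)^d$ in zone 3.

\begin{corollary}\label{cor}
Let A.1--A.3 hold with $s_1<r$, in one of the three zones. Fix $A,\sigma,\chi,\epsilon>0$, and let $M,N\to\infty$ so that
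\begin{equation}\label{fine}
\min(M^{2s_2'},N^{2s_1'})\ge(MN^\alpha)^{d+\epsilon}.
\end{equation}
(a) Let $\alpha=\max_l\alpha_l$. If, for some fixed $m_0$, every $m_0$ consecutive profiles include one with $\alpha_l=\alpha$, then $R_{MN}\asymp\varphi(MN^\alpha)$.

\noindent
(b) Let $\alpha=\min_l\alpha_l$. If $\alpha_l=\alpha$ for all $x_l$ in a fixed interval of positive length, then $R_{MN}\asymp\varphi(MN^\alpha)$.

\noindent
(c) If $\alpha_l-\alpha\asymp|x_l-x_0|^\chi$ for some $x_0\in[0,1]$, then
\[
R_{MN}\asymp\varphi(MN^\alpha)\,(\ln N)^{-2s_2^*(1-d)/\chi}.
\]
(d) Let the $\alpha_l$ be drawn independently from a fixed law on $(0,\alpha]$ with $\Pr(\alpha_l>\alpha-t)\asymp t^\chi$ as $t\downarrow0$. With probability tending to one, the realized pattern has
\[
R_{MN}\asymp\varphi(MN^\alpha)\,(\ln N)^{\chi d}.
\]
In all four cases the plug-in version of $\widehat f^{\,\rm ad}$ attains the stated rate.
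\end{corollary}

\begin{remark}\rm
{\bf(i)} For every kernel, $R_{MN}\asymp\Phi$ whenever $\Phi\gtrsim A^2N^{-2s_1'}$. Using only the level $(J,0)$ in (\ref{Phi}) shows that this holds for all patterns if $A^2M\le\sigma^2N^{2s_1'+2\nu-1}$. For the kernels of Theorem \ref{th:low}(ii), $R_{MN}\asymp\Phi+A^2N^{-2s_1'}$ with no restriction on $M$ and $N$. Both statements include the boundaries between the zones.

\noindent{\bf(ii)} For $p=q=\infty$, formula (\ref{mom}) below turns $\Phi$ into a sum over dyadic intervals:
\[
\Phi\asymp\sum_{j_1\le J}\sum_I|I|\min\Big\{A^22^{-2j_1s_1}|I|^{2s_2},\ \frac{2^{j_1}}{\mu_{j_1}(I)}\Big\}.
\]

\noindent{\bf(iii)} For $\kappa=0$, part (a) removes the factor $[\ln(MN)]^d$ from Theorem 2 of Benhaddou (2017) in zones 1 and 2, and shows that it is necessary in zone 3. Part (b) contradicts that theorem. Take $M=N$, $\nu=1$ and $s_1=s_2=p=q=2$. Let half of the $\alpha_l$ equal $1$ and half equal $1/2$. Then $R_{MN}\asymp N^{-8/7}$ if the two values alternate, and $R_{MN}\asymp N^{-6/7}$ if they form two blocks. The bound stated there is $N^{-8/7}(\ln N)^{4/7}$ in both cases. The gap in the argument is that the variance in its Lemma 1 involves an average of the $N^{-\alpha_l}$, whereas its threshold uses their minimum.

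\noindent{\bf(iv)} We do not claim that $\Phi^{L_0}$ is the best adaptive rate for every pattern. Nor do we determine the exact risk for kernels outside Theorem \ref{th:low}(ii) when the aliasing term exceeds $\Phi$.
\end{remark}

\section{Proofs.}

We often use the following consequence of H\"older's inequality, valid for arrays with $O(2^{j_1+j_2})$ entries on level $j$:
\begin{equation}\label{emb}
\|\gamma_j\|_2\lesssim\|\gamma\|_B\,2^{-j_1s_1'-j_2s_2'}.
\end{equation}

\subsection{Proof of the lower bounds.}

\underline{\bf Test functions.} Fix $j_1\le J$ and write $\mu=\mu_{j_1}$. Choose a constant $n_1$ such that every $I\in\cD_{j_2}$ contains the supports of eight wavelets $\eta_{j_2+n_1,k}$. Split these into four pairs. In the span of the $a$th pair choose $\phi_{I,a}$ with unit $L^2$-norm and $\int\phi_{I,a}\,d\mu=0$. These functions depend on $j_1$. They are orthonormal, with $|\phi_{I,a}|\lesssim|I|^{-1/2}$ and $|\phi_{I,a}'|\lesssim|I|^{-3/2}$.

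Let $I'\subseteq I$ and $|I'|=2^{-n}|I|$. Subtracting from $\phi_{I,a}$ its value at a point of $I'$ gives
\[
\Big|\int\phi_{I,a}\phi_{I',a'}\,d\mu\Big|\lesssim2^{-n}(|I||I'|)^{-1/2}\mu(I').
\]
For finitely many coefficients $u_{I,a}$, put $c_I=|I|^{-1/2}\sum_a|u_{I,a}|$. Then
\begin{equation}\label{bessel}
\int\Big(\sum_{I,a}u_{I,a}\phi_{I,a}\Big)^2d\mu
\lesssim\sum_{n\ge0}2^{-n}\sum_I\sum_{\substack{I'\subseteq I\\|I'|=2^{-n}|I|}}(c_I^2+c_{I'}^2)\mu(I')
\lesssim\sum_{I,a}u_{I,a}^2\frac{\mu(I)}{|I|}.
\end{equation}

\noindent\underline{\bf Reduction to independent coordinates.} For $u=(u_{\om,a})$ supported on a fixed finite set of levels with $j_1\le J$, let
\[
f_u(t,x)=\sum_{\om,a}u_{\om,a}\psi_{j_1k}(t)\phi_{I,a}(x).
\]
This is an orthonormal expansion, and the Besov norm of $f_u$ is at most $C\|u\|_B$. Its frequencies satisfy $|m|\le N/3$, so there is no aliasing. Each frequency belongs to at most three values of $j_1$. Let $Q_l$ be the mean vector of profile $l$. By A.1, A.2 and (\ref{bessel}),
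\[
\frac1{\sigma^2}\sum_lQ_l^T\Sigma_l^{-1}Q_l
\lesssim\sum_{l,m}\frac{N|g_m(x_l)|^2|f_{u,m}(x_l)|^2}{\sigma^2v_l(m)}
\lesssim\sum_{j_1,k}\int\theta_{j_1k}^2\,d\mu_{j_1}
\lesssim\sum_{\om,a}\frac{u_{\om,a}^2}{w_\om}.
\]
The whitened data thus have the form $Gu+\zeta$, where $\zeta$ is standard normal and $\|Gu\|_2\le\|Du\|_2$ for $D={\rm diag}\big((C_1/w_\om)^{1/2}\big)$. Hence $G=HD$ for a contraction $H$.

Let $X=Du+\zeta'$, with $\zeta',\zeta''$ independent standard normal vectors. Then $HX+({\rm Id}-HH^T)^{1/2}\zeta''$ has the law of the whitened data. It therefore suffices to bound from below the risk of estimating $u$ from $X$.

\medskip\noindent\underline{\bf The prior.} Let $\gamma\ge0$ be finitely supported and admissible in (\ref{Phi}) with $L=0$. Fix a level $j$. For each $i$ with $\gamma_{j,i}>0$, choose $m_i\in[i,|\Om_j|]$ with
\[
\gamma_{j,i}^2\le w_j^\dn(m_i)\ln(em_i/i),
\]
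and put $N_i=\ce{\sqrt{m_i/i}}$. For every $m$,
\[
\sum_{i:\,m_i\le m}N_i\le\sum_{i\le m}2\sqrt{m/i}\le4m.
\]
At least $4m$ coordinates $(\om,a)$ on level $j$ have $w_\om\ge w_j^\dn(m)$. Proceeding in increasing order of $m_i$, we can therefore choose disjoint blocks of $N_i$ coordinates on which $w_\om\ge w_j^\dn(m_i)$.

Independently in each block of each level, choose one coordinate uniformly and give it the value $\pm c\gamma_{j,i}$ with a uniform sign. All other coordinates are zero. For a small constant $c$, the prior is supported on functions $f_u\in B_{p,q}^{s_1,s_2}(A)$.

Consider the $2N_i$ hypotheses in one block. For small $c$, the likelihood ratio of each against zero has second moment at most
\[
\exp\{C_1c^2\ln(eN_i^2)\}\le(eN_i)^{1/4}
\]
under zero. The largest ratio is at most the square root of the sum of their squares. So the probability of identifying the true hypothesis is at most
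\[
(2N_i)^{-1}\{2N_i(eN_i)^{1/4}\}^{1/2}<0.81.
\]
The hypotheses are $c\gamma_{j,i}$-separated, so the Bayes risk of the block is at least $c'\gamma_{j,i}^2$. Bayes risks of independent blocks add. Taking the supremum over $\gamma$ proves Theorem \ref{th:low}(i).

\medskip\noindent\underline{\bf The aliasing term.} Let $h(t)=F(t)\sin(2\pi Nt)$, where $F=1$ if $p\ge2$, and $F(t)=\sum_m(1-2|m|/N)_+e^{2\pi{\rm i}mt}$ if $p<2$. Define a function $f$ of $t$ alone by $f_m=h_m/g_m$. Since $h(t_i)=0$, all multiples of $f$ give data with the same law.

For $p\ge2$ we have $\|f\|_p\le\sqrt2\|f\|_2$. For $p<2$ we have $\|f\|_2^2\asymp N^{2\nu+1}$ and $|f_{m+1}-f_m|\lesssim N^{\nu-1}$, so Parseval's identity gives
\[
\int_{-1/2}^{1/2}(1+N^2t^2)f^2\,dt\lesssim\|f\|_2^2.
\]
By the Cauchy--Schwarz inequality $\|f\|_1\lesssim N^{-1/2}\|f\|_2$, and by interpolation $\|f\|_p\lesssim N^{1/2-1/p}\|f\|_2$.

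Only levels with $2^{j_1}\asymp N$ and $j_2=0$ occur in $f$. Its Besov norm is therefore at most $CN^{s_1}\|f\|_p\lesssim N^{s_1'}\|f\|_2$. Thus the ball contains two indistinguishable functions at a distance of order $AN^{-s_1'}$. This proves (ii). $\Box$

\subsection{Proof of the upper bounds.}

{\bf Proof of Lemma \ref{lem:var}.} (i) For a real vector $c$, let $F=\sum_kc_k\psi_{j_1k}$. Then $\langle c,z_{j_1}(x_l)\rangle=u^T\xi^l$ for the real vector $u$ with $\hat u_m=\sigma N^{-1/2}F_m/\overline{g_m(x_l)}$. Since $1+|m|\asymp2^{j_1}$ on the spectrum of $F$, the variance is of order $\tau_{j_1l}^2\|c\|_2^2$.

(ii) This is a weighted inequality of Marcinkiewicz--Zygmund type, which we prove directly. Write $P(t)=\sum_{n=1}^Nu_ne^{-2\pi{\rm i}nt}=\sum_m\hat u_mF_m(t)$. The $F_m$ are orthonormal shifted Dirichlet kernels, and
\[
|F_m(t)|\lesssim\sqrt N\big/\big(1+\big||m|-N|t|\big|\big),\qquad|t|\le1/2.
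\]
Let $E_n=\{|t|\le1/2:2^n\le1+N|t|<2^{n+1}\}$, and let $P_n$ be the part of $P$ with $2^n\le1+|m|<2^{n+1}$. For $|a|\le1-\alpha_0$,
\[
\int_{E_n}|P_{n'}|^2|t|^{-a}dt\lesssim2^{-|n-n'|}(N2^{-n})^a\|P_{n'}\|^2\le2^{-\alpha_0|n-n'|}(N2^{-n'})^a\|P_{n'}\|^2.
\]
The first inequality is immediate if $n\ge1$ and $|n-n'|\le1$. Otherwise it follows from the Cauchy--Schwarz inequality, the bound $|F_m|\lesssim\sqrt N2^{-\max(n,n')}$, and $\int_{E_n}|t|^{-a}dt\lesssim(2^n/N)^{1-a}$. The inequalities of Minkowski and Young now give
\[
\int|P|^2|t|^{-a}dt\lesssim\sum_m[N/(1+|m|)]^a|\hat u_m|^2.
\]
With $a=1-\alpha_l$ this is the upper bound in A.1. For the lower bound let $Q=\sum_mv_l(m)\hat u_mF_m$. Then
\[
\Big(\sum_mv_l(m)|\hat u_m|^2\Big)^2=\Big|\int P\overline Q\Big|^2\le\int|P|^2|t|^{-a}dt\int|Q|^2|t|^adt.
\]
The last integral is at most $C\sum_mv_l(m)|\hat u_m|^2$, by the previous bound with exponent $-a$. $\Box$

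\medskip\noindent
{\bf Proof of Lemma \ref{lem:dev}.} Number the indices so that $w_1\ge w_2\ge\cdots$, and put $\ell_m=\ln(em/i)+L/\sqrt i$. If $Z^\dn(2i-1)>x\lambda_j^L(i)$, there is a set $S$ of $i$ indices $m\ge i$ with $|\zeta_m|>x\sqrt{\ell_m}$.

Put $y=x^2/(2C_0)$ and assume $y\ge5$. For fixed $S$ and fixed signs, Chernoff's bound for $\sum_S\pm\sqrt{\ell_m}\zeta_m$ gives probability at most $\exp(-y\sum_S\ell_m)$. Since $\sum_{m\ge i}(i/m)^y\le2i$ and $i!\ge(i/e)^i$, the union bound yields
\[
\Pr\big(Z^\dn(2i-1)>x\lambda_j^L(i)\big)\le\frac1{i!}\Big(2\sum_{m\ge i}e^{-y\ell_m}\Big)^i\le(4e^{1-y})^ie^{-yL}\le e^{-y(L+i/2)}.
\]
Integrating against $2x\,dx=2C_0\,dy$ over $y\ge5$ gives the result. $\Box$

\begin{lemma}\label{lem:app}
Under A.2 and A.3, for all $x$ and $l$,
\begin{equation}\label{alias}
\|\theta_{j_1}(x)\|_2\lesssim A2^{-j_1s_1'}\quad(j_1\ge0),\qquad
\|b_{j_1}(x_l)\|_2\lesssim AN^{-s_1'}2^{-\nu(J-j_1)}\quad(j_1\le J).
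\end{equation}
Moreover, $\theta_{j_1k}=\sum_ID_I\theta_{j_1k}$ and $\|(|\theta_\om|)_\om\|_B\lesssim A$. These two statements hold for any positive weights in place of the $\tau_{j_1l}^{-2}$, with the same constant.
\end{lemma}

\noindent{\bf Proof.} Boundedly many $\eta_{nk}$ of each level are nonzero at $x$. Since $s_2>1/p$, it follows that $\theta_{j_1k}$ is continuous and
\[
\|\theta_{j_1}(x)\|_p\lesssim\sum_n2^{n/2}\|\beta_{(j_1,n)}\|_p\lesssim A2^{-j_1s_1^*}.
\]
This gives the first bound in (\ref{alias}).

Hence $h_m=g_m(x_l)f_m(x_l)$ satisfies $\sum_{|m|\ge T}|h_m|^2\lesssim A^2T^{-2s_1'-2\nu}$, and so is absolutely summable. Sampling replaces $h_m$ by $\sum_nh_{m+nN}$. The block $2^{u-1}N\le|m|<2^uN$ meets each residue class modulo $N$ in $O(2^u)$ points. Therefore
\[
\Big(\sum_{|m|\le N/3}\Big|\sum_{n\ne0}h_{m+nN}\Big|^2\Big)^{1/2}\lesssim\sum_{u\ge0}2^{u/2}A(2^uN)^{-s_1'-\nu}\lesssim AN^{-s_1'-\nu}.
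\]
Division by $g_m$ and Bessel's inequality give the second bound.

The partial sums of $\sum_ID_I\theta_{j_1k}$ telescope. They converge uniformly to $\theta_{j_1k}$ by continuity and (\ref{stab}). For $I\ne(0,1]$, the operator $D_I$ annihilates polynomials of degree less than $r$. Apply (\ref{stab}) to each wavelet $\eta_{nk_2}$, after subtracting a Taylor polynomial if $n<j_2$. This gives
\[
|\theta_\om|\lesssim\sum_n2^{(n-j_2)/2-r(j_2-n)_+}\max\{|\beta_{j_1,k,n,k_2}|:\ {\rm supp}\,\eta_{nk_2}\cap\hat I\ne\emptyset\}.
\]
Each support meets $O(2^{(j_2-n)_+})$ of the intervals $\hat I$. So, with $c=\min(r-s_2,\,s_2-1/p)>0$,
\[
2^{j_2s_2^*}\big\|(|\theta_\om|)_{\om\in\Om_j}\big\|_p\lesssim\sum_n2^{-c|j_2-n|}\,2^{ns_2^*}\|\beta_{(j_1,n)}\|_p.
\]
Young's inequality in $\ell_q$ completes the proof. $\Box$

\medskip
The next observation takes the place of any regularity assumption on the pattern. Let $n\ge1$. By Markov's inequality, at least half of the $2^n$ descendants $I'$ of $I$ in generation $n$ satisfy $\mu_{j_1}(I')\le2^{1-n}\mu_{j_1}(I)$. Hence $w^\dn_{(j_1,j_2+n)}(2^{n-1}m)\ge w_j^\dn(m)/2$, and so
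\begin{equation}\label{spread}
\lambda_{(j_1,j_2+n)}(2^{n-1}i)^2\ge\tfrac12\lambda_j(i)^2,\qquad
\lambda^L_{(j_1,j_2+n)}(2^{n-1}i)^2\ge2^{-1-n/2}\lambda^L_j(i)^2.
\end{equation}

The functions $D_Ih$ on different scales are not orthogonal. For a nonnegative array $e$, put
\[
S(e)=\sum_{j_1\le J}\sum_k\int_0^1\Big(\sum_Ie_{(j_1,k,I)}|I|^{-1/2}\II_I\Big)^2dx.
\]
The triangle inequality gives
\begin{equation}\label{crude}
S(e)\le\sum_{j_1}\Big(\sum_{j_2}\|e_j\|_2\Big)^2.
\end{equation}
This bound can lose logarithmic factors, and the following lemma avoids that loss.

\begin{lemma}\label{lem:syn}
Let $K$ be a positive integer. Let $e\ge0$ be finitely supported, with
\begin{equation}\label{dom}
\|e\|_B\le KA,\qquad e_j^\dn(i)\le K\lambda_{j^+}^L(\ce{i/K})\quad\text{for all }j,i.
\end{equation}
Then $S(e)\le C\Phi^L$, where $C$ depends on $K$ but not on $L$.
\end{lemma}

\noindent{\bf Proof.} The array $\gamma_{j^+,i}=2^{-n_0s_2^*}K^{-1}e_j^\dn(K(i-1)+1)$ is admissible in (\ref{Phi}). So (\ref{dom}) implies
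\begin{equation}\label{l2}
\|e\|_2^2\le2^{2n_0s_2^*}K^3\Phi^L.
\end{equation}
For fixed $(j_1,k,x)$ let $c_a=2^{a/2}e_{(j_1,k,I)}$, where $x\in I\in\cD_a$. Expand the square in $S(e)$ and use $c_ac_{a+n}\le(c_a+c_{a+n})\min(c_a,c_{a+n})$. The Cauchy--Schwarz inequality gives
\[
S(e)\le4\|e\|_2\sum_{n\ge0}T_n^{1/2},\qquad T_n=\sum_{j_1,k}\sum_a\int_0^1\min(c_a,c_{a+n})^2dx.
\]
Clearly $T_0,T_1\le\|e\|_2^2$.

For $n\ge2$ put $n'=\lfloor n/2\rfloor$ and $n''=n-n'$. We suppress $(j_1,k)$. For $I\in\cD_{a+n'}$ with ancestor $I_0\in\cD_a$, define
\[
U_I=2^{-n'/4}e_{I_0},\qquad V_I=2^{n''s_2'}\Big(\sum_{I'\subset I,\ I'\in\cD_{a+n}}e_{I'}^2\Big)^{1/2}.
\]
Both arrays are zero on levels $j_2<n'$. We have $\int_Ic_a^2=2^{-n'/2}U_I^2$ and $\int_Ic_{a+n}^2=2^{-2n''s_2'}V_I^2$. Hence $T_n\lesssim2^{-cn}\|\min(U,V)\|_2^2$ for some $c>0$.

Since $s_2'+(1/2-1/p)_+=s_2^*$, H\"older's inequality gives $\|V\|_B\le\|e\|_B$. With $j=(j_1,a+n')$ and $i'=\ce{i/(2^{n'}K)}$, inequalities (\ref{dom}) and (\ref{spread}) give
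\[
U_j^\dn(i)\le2^{-n'/4}K\lambda^L_{(j_1,a+n_0)}(i')\le2K\lambda^L_{j^+}(2^{n'-1}i')\le2K\lambda_{j^+}^L(\ce{i/(2K)}).
\]
Thus $\min(U,V)$ satisfies (\ref{dom}) with $2K$ in place of $K$. By (\ref{l2}), $T_n\lesssim2^{-cn}\Phi^L$, and summing over $n$ proves the lemma. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:up}.} {\it Truncation.} A polynomial of degree less than $r$ is bounded on $I$ by $C|I|^{-1/2}$ times its $L^2(I)$-norm. By Lemma \ref{lem:app}, (\ref{emb}) and (\ref{crude}), the levels omitted from (\ref{est}) contribute at most a constant times
\[
A^2N^{-2s_1'}\Big(1+\sum_{u\ge0}2^{2us_1'-2u^2s_2'}\Big)\lesssim A^2N^{-2s_1'}.
\]
It remains to bound $\EE S\big((|\widehat\theta_\om-\theta_\om|)_\om\big)$, with $\om$ restricted to the retained levels.

\smallskip{\it Bias and noise.} Each $\pi_I$ is a convex combination of the averages over the two halves of $I$. So (\ref{stab}) gives
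\begin{equation}\label{det}
\|D_Ih\|\lesssim\max\{|I'|^{1/2}|\pi_{I'}h|:\ I'\in\cD_{j_2+n_0},\ I'\subset\hat I\},\qquad I\in\cD_{j_2}.
\end{equation}
Each $I'$ appears here for at most two intervals $I$. By Jensen's inequality and (\ref{alias}),
\begin{equation}\label{bias}
\sum_{\om\in\Om_j}|b_\om|^2\lesssim\sum_{I'\in\cD_{j_2+n_0}}|I'|\,\pi_{I'}\big(\|b_{j_1}(\cdot)\|_2^2\big)\lesssim A^2N^{-2s_1'}2^{-\nu(J-j_1)}.
\end{equation}
Put $Z_{(j_1,k,I')}=|I'|^{1/2}\pi_{I'}z_{j_1k}$ on $\Om_{j^+}$. By Lemma \ref{lem:var}(i) and independence of the profiles, the centered Gaussian vector $(w_\om^{-1/2}Z_\om:w_\om<\infty)$ has covariance at most $C_0\,{\rm Id}$. By (\ref{det}),
\[
z_j^\dn(i)\le CZ^\dn(\ce{i/2})\le CZ^\dn(2\ce{i/4}-1).
\]
Define $o_j(i)=\big(z_j^\dn(i)-\rho\Lambda_j(\ce{i/4})\big)_+$, and let $\bar\Lambda_j$ be the largest finite value of $\Lambda_j$. For $\rho\ge C\sqrt{10C_0}$, Lemma \ref{lem:dev} gives
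\begin{equation}\label{over}
\EE\|o_j\|_2^2\lesssim e^{-L}\bar\Lambda_j^2.
\end{equation}
Here $L=L_0$ for $\widehat f^{\,\rm ad}$ and $L=j_1$ for $\widehat f^{\,\rm tu}$.

\smallskip{\it Splitting the error.} Let $\om$ have rank $i$ in $y_j$ and rank $i'$ in $z_j$, and put $m=\ce{i/3}$. Since $3(m-1)<i$, we have $|y_\om|\le\theta_j^\dn(m)+b_j^\dn(m)+z_j^\dn(m)$. Therefore
\[
|\widehat\theta_\om|\le\theta_j^\dn(m)+b_j^\dn(m)+o_j(m).
\]
Also $|\widehat\theta_\om-y_\om|\le\rho\Lambda_j(\ce{i/12})$. These two bounds give $|\widehat\theta_\om-\theta_\om|\le e_\om+R_\om$, where
\begin{align*}
e_\om&=\min\big\{|\theta_\om|+\theta_j^\dn(m),\ \ \rho\Lambda_j(\ce{i/12})+\rho\Lambda_j(\ce{i'/4})\big\},\\
R_\om&=b_j^\dn(m)+o_j(m)+|b_\om|+o_j(i').
\end{align*}

{\it The main term.} Lemma \ref{lem:app} gives $\|e\|_B\lesssim A$, and the second entry of the minimum gives $e_j^\dn(i)\le2\rho\Lambda_j(\ce{i/24})$. For $\widehat f^{\,\rm ad}$, Lemma \ref{lem:syn} yields $S(e)\lesssim\Phi^{L_0}$.

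For $\widehat f^{\,\rm tu}$, we first check that $\lambda_j^{j_1}\lesssim\lambda_j$. We have $\lambda_j^{j_1}(i)^2\le\lambda_j(i)^2+j_1i^{-1/2}w_j^\dn(i)$. If $i\le2^{j_1/2}$, then $w_j^\dn(i)=w_j^\dn(2^{j_1})$, so $\lambda_j(i)^2\gtrsim j_1w_j^\dn(i)$. If $i>2^{j_1/2}$, then $j_1i^{-1/2}\lesssim1$. This proves the claim.

Next, $e_\om\lesssim a_j$, and a threshold is replaced by $\infty$ only if it exceeds $a_j$. So (\ref{dom}) holds with $L=0$ and a constant $K$, and $S(e)\lesssim\Phi$.

\smallskip{\it The remainder.} Use (\ref{crude}), (\ref{bias}), (\ref{over}), Minkowski's inequality and $\sum_u(1+u^2)^22^{-\nu u}<\infty$. They give
\[
\EE S(R)\lesssim A^2N^{-2s_1'}+\sum_{j_1}e^{-L}\Big(\sum_{j_2}\bar\Lambda_j\Big)^2.
\]
Every finite $w_\om$ is at most $\sigma^2N^{2\nu}$. For $\widehat f^{\,\rm ad}$, the last sum is therefore at most $\sigma^2N^{2\nu}(MN)^{-2\nu-2}$ times a power of $\ln(MN)$, which is $O(\sigma^2/(MN))$. The level $(0,0)$ shows that $\Phi\ge\min\{A^2,\sigma^2/(MN)\}$. This proves (\ref{up2}).

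For $\widehat f^{\,\rm tu}$ we have $\bar\Lambda_j\lesssim\min\{a_{j^+},\lambda_{j^+}(1)\}$ and $L=j_1$. It suffices to show that, for each $j_1$,
\begin{equation}\label{single}
\sum_{j_2}\min\{a_j,\lambda_j(1)\}\lesssim\sqrt\Phi.
\end{equation}
Place $2^{n-1}$ equal entries on level $(j_1,j_2+n)$ in (\ref{Phi}). By (\ref{spread}),
\[
\Phi\ge c\min\{2^n\lambda_j(1)^2,\ 2^{-2ns_2}a_j^2\},\qquad n\ge1.
\]
If $a_j^2>2^{2s_2}\Phi/c$, take the largest $n$ with $c2^{-2ns_2}a_j^2>\Phi$. This gives $\lambda_j(1)^2\lesssim\Phi\,(\Phi/a_j^2)^{1/(2s_2)}$. On the other levels use the bound $a_j$. Since $a_j$ is geometric in $j_2$, both parts of the sum in (\ref{single}) are $O(\sqrt\Phi)$. This proves (\ref{up1}). $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:unk}.} Define $H^\circ_{nl}$ and $\tau^\circ_{j_1l}$ as in (\ref{tauhat}), with $z$ in place of $y$. Only levels $n\ge(1-\epsilon_0)J-1$ are used, and on them $2^n\gtrsim N^{1-\epsilon_0}\ge\sqrt N$. Let $G_l$ be the event that $c\tau_{nl}\le H^\circ_{nl}\le C\tau_{nl}$ on all these levels, and let $G=\bigcap_lG_l$. For suitable $c$ and $C$, Lemma \ref{lem:var}(i) and the chi-square tail bounds give $\Pr(G^c)\lesssim MJe^{-c'\sqrt N}$.

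For large $N$ we have $\|f\|\le N$, so the final projection does not increase the loss. The event $G^c$ contributes at most $4N^2\Pr(G^c)=o(N^{-2s_1'})$. We now work on $G$.

By (\ref{alias}), $|H_{nl}-H^\circ_{nl}|\lesssim\delta_{nl}\tau_{nl}$, where
\[
\delta_{nl}^2=\frac{A^22^{-2ns_1'}}{2^n\tau_{nl}^2}\le\frac{A^2}{\sigma^2}N2^{-n(2s_1'+2\nu+1)}\lesssim\frac{A^2}{\sigma^2}N^{2\epsilon_0-1}\to0.
\]
The quantity $2^n\tau_{nl}^2$ grows by a factor of at least $2^{2\nu}$ per level, so $\delta_{nl}$ decreases in $n$. Let $j_1=J-u$. Since $\ln\tau_{nl}$ is affine in $n$ and $u/u'\le1/\epsilon_0$, for large $N$ we obtain
\[
\widehat\tau_{j_1l}\asymp\tau^\circ_{j_1l}\asymp\tau_{j_1l},\qquad
|\varrho_l-1|\lesssim\delta_{J-u',l},\quad\text{where }\varrho_l=(\widehat\tau_{j_1l}/\tau^\circ_{j_1l})^2.
\]
For $u=0$ we take $u'=0$. The constants in the first relation depend only on $\nu,r,c_1,c_2,K_1,K_2$. In particular, the estimated $\mu$, $w$ and $\lambda^L$ are within constant factors of the true ones.

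In (\ref{y}), replace $z$ by $z'=\varrho_lz$ and $b$ by $b'=b+(1-\varrho_l)z$. Since $2\epsilon_0(s_1'+\nu)\le\nu$,
\[
\EE\,\II_G\|(1-\varrho_l)z_{j_1}(x_l)\|_2^2\lesssim\delta_{J-u',l}^2\,2^{j_1}\tau_{j_1l}^2
\le A^22^{-2(J-u')s_1'-2\nu(u-u')}\lesssim A^2N^{-2s_1'}2^{-\nu u}.
\]
On nonnegative functions the estimated averages $\widehat\pi_I$ are at most $C\pi_I$. So (\ref{bias}) holds for $b'$ after multiplying by $\II_G$ and taking expectations.

For the noise, put $X_l=\II_{G_l}(\tau^\circ_{j_1l})^{-2}z_{j_1}(x_l)$. These vectors are independent. They are also symmetric, because the scalar factor is an even function of $\xi^l$. Hence
\[
\EE e^{\langle v,X_l\rangle}=\EE\cosh\langle v,X_l\rangle\le\EE\cosh\big(C\tau_{j_1l}^{-2}\langle v,z_{j_1}(x_l)\rangle\big)\le\exp\big(C'\tau_{j_1l}^{-2}\|v\|_2^2\big).
\]
On $G$, if $\mu_{j_1}(I)>0$, then
\[
|I|^{1/2}|\widehat\pi_Iz'_{j_1k}|\le w_\om^{1/2}|\zeta_\om|,\qquad\zeta_\om=C\mu_{j_1}(I)^{-1/2}\sum_{x_l\in I}X_{l,k}.
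\]
Thus Lemma \ref{lem:dev} applies to $Z_\om=\II_G|I|^{1/2}\widehat\pi_Iz'_{j_1k}$, with the true $w$ and $\lambda^L$.

For the tuned estimator, a finite estimated threshold implies $\lambda^{j_1}_{j^+}(i)\lesssim a_j$, and an infinite one implies $\lambda^{j_1}_{j^+}(i)\gtrsim a_j$. So, for both estimators and $\rho$ large enough, $\EE\,\II_G\|o_j\|_2^2$ obeys the bounds used above, and $e$ satisfies (\ref{dom}) on $G$ with the true $\lambda^L$. Lemma \ref{lem:app} holds for arbitrary weights, and Lemma \ref{lem:syn} is deterministic. The remaining steps of the proof of Theorem \ref{th:up} therefore apply unchanged. $\Box$

\subsection{Proof of the explicit rates.}

Splitting the range of $m$ in (\ref{lam}) dyadically gives
\[
w_j^\dn(i)\le\lambda_j(i)^2\le\max_{n\ge0}(n+2)w_j^\dn(2^ni).
\]
For nondecreasing $F$ with $F(0)=0$, we have $\sum_iF(w_j^\dn(2^ni))\le2^{-n}\sum_\om F(w_\om)$. Therefore
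\begin{equation}\label{mom}
\sum_iF(\lambda_j(i)^2)\asymp\sum_{\om\in\Om_j}F(w_\om)\quad\text{for }F(x)=x^b\ (b>0)\text{ and for }F(x)=\min(x,a_j^2).
\end{equation}

\noindent{\bf Proof of Corollary \ref{cor}.} Constants may now depend on all the fixed parameters. By Theorems \ref{th:low}--\ref{th:unk}, it suffices to bound $\Phi$ from below and $\Phi^{L_0}$ from above. Let $T=MN^\alpha$ in (a)--(c), and $T=MN^\alpha(\ln N)^{-\chi}$ in (d). Condition (\ref{fine}) implies $\ln M\asymp\ln N\asymp\ln T$.

Keep only the levels with $\max_{i=1,2}2^{2j_is_i'}\le(MN^\alpha)^{d+\epsilon/2}$. By (\ref{emb}) and (\ref{fine}), the other levels and the aliasing term are polynomially smaller than the claimed rates. The kept levels satisfy $2^{j_1}\le N^{1-c}$ and $2^{j_2}\le M^{1-c}$.

\smallskip{\it The variances.} Write $w_\om=T^{-1}2^{2\bar\nu j_1}W_I$ and $Q=N2^{-\kappa j_1}$, so that $\ln Q\asymp\ln N$. By (\ref{tau}),
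\[
\frac1{W_I}\asymp\frac{MN^\alpha}T\cdot\frac1{M|I|}\sum_{x_l\in I}Q^{\alpha_l-\alpha}.
\]
In (a), $W_I\asymp1$. In (b), $W_I\lesssim1$ everywhere, and $W_I\asymp1$ inside the given interval.

In (d), the variables $Q^{\alpha_l-\alpha}\in[0,1]$ have mean of order $(\ln N)^{-\chi}$, and each $I$ contains at least $M^c/2$ profiles. Hoeffding's inequality and a union bound give $W_I\asymp1$ on all kept levels, with probability tending to one.

In (c), take $\delta=2^{-j_0}\asymp(\ln N)^{-1/\chi}$. A fixed fraction of the $x_l\in I$ satisfy $|x_l-x_0|\gtrsim|I|+{\rm dist}(x_0,I)$. Hence
\[
W_I\lesssim\exp\{-c(|I|/\delta)^\chi-c({\rm dist}(x_0,I)/\delta)^\chi\}.
\]
Also $W_I\asymp1$ if $I\subset[x_0-\delta,x_0+\delta]$.

In (a), (b) and (d), let $\delta=2^{-j_0}$ be a small constant. Put $h=j_2-j_0$ and $X(h)=\exp(-c2^{-\chi h})$, where $c>0$ may change from line to line. In all four cases, $W_I\gtrsim1$ for all $I$ inside some dyadic interval of length $\delta$. Moreover, for each fixed $b>0$,
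\begin{equation}\label{W}
\max_{I\in\cD_{j_2}}W_I^b\lesssim X(h),\qquad\sum_{I\in\cD_{j_2}}W_I^b\lesssim2^hX(h).
\end{equation}
Put $\Delta=\delta^{s_2^*}$, so that $a_j=A\Delta2^{-j_1s_1^*-hs_2^*}$. Let $\varepsilon=1/(T\Delta^2)$ in zones 1 and 2, and $\varepsilon=\ln T/(T\Delta^2)$ in zone 3. Each claimed rate is of order $\Delta^2\varepsilon^d$.

\smallskip{\it Lower bounds.} For $h\ge0$, at least $2^{j_1+h}$ of the $w_\om$ on level $j$ exceed $cT^{-1}2^{2\bar\nu j_1}$. In zone 1 take $j_1=0$ and $2^h\asymp\varepsilon^{-1/(2s_2+1)}$. In zone 2 take $h=0$ and $2^{j_1}\asymp\varepsilon^{-1/(2s_1+2\bar\nu+1)}$. In both zones use $2^{j_1+h}$ entries equal to $cT^{-1/2}2^{\bar\nu j_1}$.

In zone 3 take $h=0$ and $2^{j_1}\asymp\varepsilon^{-1/(2s_1'+2\bar\nu)}$. Then $j_1\asymp\ln T$ and $\lambda_j(1)^2\gtrsim j_1T^{-1}2^{2\bar\nu j_1}$. Use one entry equal to $c(\ln T/T)^{1/2}2^{\bar\nu j_1}$.

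All these levels are kept, and the arrays are admissible in (\ref{Phi}) for small $c$. Each gives $\Phi\gtrsim\Delta^2\varepsilon^d$.

\smallskip{\it Upper bounds in zones 1 and 2.} Let $\gamma$ be admissible for $\Phi^{L_0}$. The entries with $i\le L_0^2$ contribute at most a power of $\ln T$ times
\[
\max_{j_1}\min\{2^{-2j_1s_1'},\,T^{-1}2^{2\bar\nu j_1}\}\le T^{-s_1'/(s_1'+\bar\nu_+)}.
\]
This is negligible, because $s_1'/(s_1'+\bar\nu_+)>d$ in these zones. The other entries satisfy $\gamma_{j,i}^2\le2\lambda_j(i)^2$.

Here $2(1-d)<p$. For $\vartheta$ near $d$, define $u\in[1,\infty)$ by $1/u=1-2(1-\vartheta)/p$. H\"older's inequality, (\ref{mom}) and (\ref{W}) give
\begin{align*}
\sum_{i>L_0^2}\gamma_{j,i}^2&\lesssim a_j^{2(1-\vartheta)}\Big(\sum_{\om\in\Om_j}w_\om^{\vartheta u}\Big)^{1/u}\\
&\lesssim\Delta^2\varepsilon^\vartheta\,2^{j_1[(2s_1+2\bar\nu+1)\vartheta-2s_1]}\,2^{h[(2s_2+1)\vartheta-2s_2]}X(h).
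\end{align*}
In zone 1 this is at most
\[
C\Delta^2\varepsilon^d\big(\varepsilon2^{h(2s_2+1)}\big)^{\vartheta-d}2^{-cj_1}.
\]
In zone 2 it is at most
\[
C\Delta^2\varepsilon^d\big(\varepsilon2^{j_1(2s_1+2\bar\nu+1)}\big)^{\vartheta-d}2^{-c|h|}.
\]
On each level use the better of the two values $\vartheta=d\pm c'$, with $c'$ small and fixed. The sums over $j_1$ and $h$ are then geometric, with total $O(\Delta^2\varepsilon^d)$.

\smallskip{\it Upper bound in zone 3.} Here $p<2(1-d)$, $s_i^*=s_i'$ and $\bar\nu>0$. Also $\lambda_j^{L_0}(1)^2\lesssim w_j^\dn(1)\ln T$. For $\vartheta$ near $d$, (\ref{W}) gives
\[
\sum_i\gamma_{j,i}^2\le a_j^{2(1-\vartheta)}\lambda_j^{L_0}(1)^{2\vartheta}
\lesssim\Delta^2\varepsilon^d\big(\varepsilon2^{j_1(2s_1'+2\bar\nu)}\big)^{\vartheta-d}2^{-c|h|}.
\]
The same choice of $\vartheta$ again gives the total $O(\Delta^2\varepsilon^d)$. $\Box$

\begin{thebibliography}{99}\small
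\bibitem{abdj} Abramovich, F., Benjamini, Y., Donoho, D.L., Johnstone, I.M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. {\it Ann. Statist.} 34.
\bibitem{av} Abry, P., Veitch, D. (1998). Wavelet analysis of long-range-dependent traffic. {\it IEEE Trans. Inform. Theory} 44.
\bibitem{b17} Benhaddou, R. (2017). Anisotropic functional Fourier deconvolution with long-memory dependent errors: a minimax study. arXiv:1709.07022.
\bibitem{b19} Benhaddou, R. (2019). Anisotropic functional deconvolution for the irregular design with dependent long-memory errors. arXiv:1912.00478.
\bibitem{b26} Benhaddou, R. (2026). Minimax estimation for simultaneous deconvolution model in random design using wavelets. arXiv:2611.23439.
\bibitem{bkps} Benhaddou, R., Kulik, R., Pensky, M., Sapatinas, T. (2014). Multichannel deconvolution with long-range dependence: a minimax study. {\it J. Statist. Plann. Inference} 148.
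\bibitem{bl} Benhaddou, R., Liu, Q. (2018). Anisotropic functional deconvolution with long-memory noise: the case of a multi-parameter fractional Wiener sheet. arXiv:1812.07479.
\bibitem{bpp} Benhaddou, R., Pensky, M., Picard, D. (2013). Anisotropic de-noising in functional deconvolution model with dimension-free convergence rates. {\it Electron. J. Stat.} 7.
\bibitem{dsv} Delouille, V., Simoens, J., von Sachs, R. (2004). Smooth design-adapted wavelets for nonparametric stochastic regression. {\it J. Amer. Statist. Assoc.} 99.
\bibitem{d94} Donoho, D.L. (1994). Smooth wavelet decompositions with blocky coefficient kernels. In {\it Recent Advances in Wavelet Analysis}, Academic Press.
\bibitem{d95} Donoho, D.L. (1995). Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. {\it Appl. Comput. Harmon. Anal.} 2.
\bibitem{djkp} Donoho, D.L., Johnstone, I.M., Kerkyacharian, G., Picard, D. (1995). Wavelet shrinkage: asymptopia? {\it J. R. Stat. Soc. B} 57.
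\bibitem{g} Ga\"iffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. arXiv:math/0410354.
\bibitem{j} Johnstone, I.M. (2019). {\it Gaussian Estimation: Sequence and Wavelet Models}. Book draft.
\bibitem{jkpr} Johnstone, I.M., Kerkyacharian, G., Picard, D., Raimondo, M. (2004). Wavelet deconvolution in a periodic setting. {\it J. R. Stat. Soc. B} 66.
\bibitem{ksw} Kulik, R., Sapatinas, T., Wishart, J.R. (2015). Multichannel deconvolution with long range dependence: upper bounds on the $L^p$-risk. {\it Appl. Comput. Harmon. Anal.} 38.
\bibitem{sz} Schmidt-Hieber, J., Zamolodtchikov, P. (2022). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003.
\bibitem{sc} Su, W., Cand\`es, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. {\it Ann. Statist.} 44.
\bibitem{wa} Wang, Y. (1997). Minimax estimation via wavelets for indirect long-memory data. {\it J. Statist. Plann. Inference} 64.
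\bibitem{wi} Wishart, J.R. (2013). Wavelet deconvolution in a periodic setting with long-range dependent errors. {\it J. Statist. Plann. Inference} 143.
\end{thebibliography}

\end{document}
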